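# Random Codebooks Are Optimal Fixed-Length Quantizers, to Within a Vanishing Fraction of a Bit

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed-length quantizer for vectors of bounded Euclidean norm defines an arrangement of caps on a sphere. We prove that in high dimension no arrangement covers appreciably more than a random one. Equal small caps of total measure $\theta\le d/\ln^3 d$ leave at least a fraction $e^{-(1+o(1))\theta}$ of $S^{d-1}$ uncovered. This determines, up to an additive $o(1)$ bits for the whole vector, the precision needed by unbiased gradient quantizers, and by quantizers with a prescribed mean square error or failure probability.

For quantizers that never fail, we show that every covering of $S^{d-1}$ by equal caps smaller than a hemisphere has density $\Omega(d)$, as conjectured by Böröczky and Wintsche. This determines their precision up to $\log\log d+O(1)$ bits.

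The first bound also closes three classical gaps between sphere-type converses and random coding. It gives the optimal code size up to a factor $1+o(1)$ for the Gaussian source and for the equal-power Gaussian channel. It also shows that Zador's upper bound on the optimal quantization constant in dimension $n$ is correct up to a factor $1-o(1/n)$.

## 1 Introduction

In distributed stochastic gradient descent, a gradient $y\in\mathbb R^d$ with $\|y\|\le B$ reaches the optimizer as an $r$-bit approximation $Q(y)$. Suppose that $Q$ is unbiased and $\mathbb E\|Q(y)\|^2\le\alpha^2B^2$. Then $T$ projected steps on a domain of diameter $D$ have error at most $\alpha DB/\sqrt T$ [19]. The basic design question is how many bits a given $\alpha$ requires. As Mayekar and Tyagi observe in [19], the geometric problem behind this question is that of covering the Euclidean ball.

At any fixed rate, the standard converse for this problem is the volume bound, which is tight only if the cells of a quantizer are disjoint caps. The standard construction is a random codebook, whose caps overlap. We show that this overlap is unavoidable.

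### 1.1 Prior work

The quantizer RATQ of [19] attains $\alpha=\sqrt2$ with about $4d$ bits for all practical $d$, and the same paper shows that $\Omega(d)$ bits are necessary. A volume argument gives the leading term of the converse [22], and random codebooks approach it [1]. Such arguments go back to Shannon [23] and Wyner [27].

For coverings of the sphere by equal caps, density $O(d\ln d)$ is achievable [21, 2, 6]. The simplex method of Coxeter, Few and Rogers [5] gives a lower bound of order $d$ for Euclidean space and for caps of angular radius $O(1/\sqrt d)$. Böröczky and Wintsche [2] conjectured a linear lower bound for all radii below $\pi/2$. Jones and McPartlon [13] proved it, up to a factor growing with the logarithm of the number of caps, for caps of measure $2^{-o(\sqrt d)}$. For caps of fixed angular radius, which is the case of a fixed rate, we know of no earlier lower bound that grows with $d$.

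The same gap appears elsewhere. For the Gaussian source, the dispersion is known [12, 14], but the known bounds differ in lower-order terms. See [8, 9] for recent work on such terms in lossy coding. For the Gaussian channel, the logarithm of the optimal code size is known up to $O(1)$ [20, 26]. In high-resolution quantization, Zador's two bounds [28] differ by a factor $1+\Theta(1/n)$. Conway and Sloane [4] conjectured a stronger lower bound.

### 1.2 Our contributions

Our main result, Theorem 3.1, is a lower bound on the uncovered fraction that matches random coding. Let $\mu$ be the largest fraction of the unit sphere that a ball of radius $\Delta$ can cover, and let $\gamma$ be Euler's constant. For fixed $\Delta\in(0,1)$, we obtain the following minimum precisions.

| Requirement | Minimum precision |
|---|---|
| Unbiased, with $\alpha^2=1/(1-\Delta^2)$ | $\log(e^{-\gamma}/\mu)+o(1)$ |
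| Mean square error $\Delta^2$ | $\log(e^{-\gamma}/\mu)+o(1)$ |
| Error $\Delta$, except with probability $\varepsilon\in[e^{-d/\ln^3d},\frac12]$ | $\log(\ln(1/\varepsilon)/\mu)+o(1)$ |
| Error $\Delta$ always | $\log(d/\mu)+O(\log\log d)$ |

The converses are new, and the matching constructions are classical. The last row follows from Theorem 4.1, which proves the Böröczky–Wintsche conjecture.

Two limitations remain. We do not close the $\log\log d$ gap in the last row. Also, the matching quantizers use exhaustive search, so these are information-theoretic limits.

### 1.3 Remarks on techniques

The uncovered set is the intersection of the sphere with a convex polyhedron. Gaussian measures of polyhedra obey correlation inequalities, and Gluskin [10] used Šidák's inequality [24] in this way. Two obstacles prevent a direct application here.

First, the measure of a small cap is so sensitive to the radius of the sphere that the sphere cannot be replaced by a Gaussian. We instead use a narrow Gaussian tangent to a slightly smaller sphere at a random point. Its width is chosen so that its norm is nearly constant while each cap is still a rare event. Decomposing a measure into localized Gaussians is in the spirit of Eldan [7].

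Second, Šidák's inequality concerns symmetric slabs, and for half-spaces it loses a factor of two in the exponent, which is a full bit. Known nonsymmetric extensions assume matching barycenters [25, 18]. We prove a one-sided inequality for rare half-spaces that needs no such assumption.

The covering theorem combines the same localization with the constrained random walk of Lovett and Meka [17]. The link between discrepancy and cap coverings is due to [13].

### 1.4 Organization

Section 2 fixes the setting. Sections 3 and 4 state the results and give the short proofs. Section 5 proves the two geometric theorems, and Section 6 contains further applications. Estimates for cap measures are in the appendix.

## 2 The setup and preliminaries

### 2.1 Problem setup

We write $\log$ for the base-2 logarithm, $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. Norms are Euclidean. Asymptotic statements are for $d\to\infty$. We scale gradients so that $B=1$.

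A quantizer $Q$ encodes its input as one of $M$ messages. The encoder and decoder may use randomness, shared or private, that is independent of the input. The *precision* is $r=\log M$, which need not be an integer. For $0<\Delta<1$ and $\alpha>1$, we consider three quantities.

- $r_\varepsilon(\Delta)$ is the least precision with $P(\|Q(y)-y\|>\Delta)\le\varepsilon$ for every unit vector $y$.
- $r_{\rm ms}(\Delta)$ is the least precision with $\mathbb E\|Q(y)-y\|^2\le\Delta^2$ for every unit vector $y$.
- $r_{\rm ub}(\alpha)$ is the least precision with $\mathbb EQ(y)=y$ and $\mathbb E\|Q(y)\|^2\le\alpha^2$ whenever $\|y\|\le1$.

Let $X$ be uniform on $S^{d-1}$, and put $\sigma(u)=P(X_1\ge u)$. Throughout,
$$
n=d-1,\qquad \tau=\sqrt{1-\Delta^2},\qquad \mu=\mu(\Delta)=\sigma(\tau),\qquad k=\frac{n\tau^2}{2\Delta^2}.
$$
A *$\Delta$-cap* is a set $\{x\in S^{d-1}:\langle a,x\rangle\ge\tau\}$, where $a$ is a unit vector. A family of $M$ such caps has *density* $\theta=M\mu$. Since $n\tau^2=2kn/(n+2k)$ and $\sqrt n\,X_1$ is asymptotically normal, $\mu\to0$ if and only if $k\to\infty$.

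For unit vectors $a,x$ and $\lambda\ge0$, we have
$$
\|x-\lambda a\|^2\ge1-\langle a,x\rangle_+^2,\qquad \|x-\tau a\|\le\Delta\iff\langle a,x\rangle\ge\tau. \tag{1}
$$

### 2.2 A benchmark from prior results

Once the decoder's randomness is fixed, a quantizer has at most $M$ outputs. By (1), the unit vectors within distance $\Delta$ of one output lie in a single $\Delta$-cap. The volume bound and independent uniform codewords therefore give, for $0<\varepsilon<1$,
$$
\log\frac{1-\varepsilon}{\mu}\le r_\varepsilon(\Delta)\le\log\left\lceil\frac{\ln(1/\varepsilon)}{\mu}\right\rceil. \tag{2}
$$
For $\varepsilon=0$ we use the following result.

**Theorem 2.1** ([2]). *There is an absolute constant $C$ such that, for every $d\ge3$ and $\Delta\in(0,1)$, the sphere $S^{d-1}$ has a covering by $\Delta$-caps of density at most $Cd\ln d$.*

### 2.3 Quantizer performance and the nearest codeword

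For unit vectors $a_1,\dots,a_M$, define
$$
W=\max_i\langle a_i,X\rangle,\qquad E=M\sigma(W).
$$
For $0<\theta<M/2$, the probability $P(E>\theta)$ is the fraction of the sphere left uncovered by caps of density $\theta$ centered at the $a_i$. The next lemma, proved in the appendix, converts $E$ back to $W$.

**Lemma 2.2.** *Uniformly for $\Delta$ in compact subsets of $(0,1)$,*
$$
\mu(\Delta)=\frac{\Delta^{d-1}(1+O(1/d))}{\sqrt{2\pi d(1-\Delta^2)}},\qquad -\frac{\sigma'(\tau)}{\sigma(\tau)}=\frac{n\tau}{\Delta^2}(1+O(1/d)). \tag{3}
$$
*If $\sigma(u)=\mu(\Delta)e^x$ and $|x|\le d^{1/4}$, then, uniformly,*
$$
u=\tau-\frac{\Delta^2}{\tau}\cdot\frac{x+o(1)}d,\qquad 1-u^2=\Delta^2\left(1+\frac{2x+o(1)}d\right). \tag{4}
$$

## 3 Main results for randomized quantizers

### 3.1 A converse that matches random coding

**Theorem 3.1.** *There are absolute constants $C_0,C$ with the following property. Suppose that $d,k\ge C_0$. Any family of $\Delta$-caps of density $\theta\le d/(C_0\ln^2d)$ leaves uncovered a fraction at least $e^{-(1+\delta)\theta}$ of $S^{d-1}$, where*
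$$
\delta=C\left(\ln d\,\sqrt{\frac{\theta+\ln d}{d}}+e^{-k/36}\right).
$$

The proof is in Section 5.1. For comparison, independent uniform caps leave an expected fraction $(1-\mu)^M\le e^{-\theta}$ uncovered.

Let $E_0$ be a standard exponential variable, so that $\mathbb E\ln E_0=-\gamma$. Put
$$
\delta_d=d^{-1/5},\qquad E^-=\min\{E_0/(1+\delta_d),\sqrt d\}.
$$

**Corollary 3.2.** *Fix $c>0$, and let $M\ge e^{cd}$ with $d$ large. For any unit vectors $a_1,\dots,a_M$, the variable $E$ stochastically dominates $E^-$. If the $a_i$ are independent and uniform, then $E_0$ stochastically dominates $E$.*

*Proof.* For $\theta\le\sqrt d$, caps of measure $\theta/M$ are exponentially small, so $k=\Omega(d)$ by (3). Theorem 3.1 gives $P(E>\theta)\ge e^{-(1+\delta_d)\theta}$. For random centers, $P(E>\theta)=(1-\theta/M)_+^M\le e^{-\theta}$. ∎

We will repeatedly use the following facts. For fixed $b$, both $x=\ln E_0-b$ and $x=\ln E^--b$ satisfy
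$$
P(|x|>d^{1/4})=O(e^{-d^{1/4}}),\qquad \mathbb E|x|=O(1),\qquad \mathbb E\big[x\mathbf 1_{\{|x|\le d^{1/4}\}}\big]=-\gamma-b+o(1). \tag{5}
$$
Rounding an exponentially large $M$ to an integer has a negligible effect, and we omit it.

### 3.2 Precision for a given failure probability

**Theorem 3.3.** *Let $\Delta$ and $\varepsilon$ depend on $d$, with $\mu(\Delta)\to0$ and $e^{-d/\ln^3d}\le\varepsilon\le1/2$. Then*
$$
r_\varepsilon(\Delta)=\log\frac1{\mu(\Delta)}+\log\ln\frac1\varepsilon+o(1).
$$

*Proof.* The upper bound is (2). For the converse, we may assume that $\theta=M\mu\le\ln(1/\varepsilon)$. Apply the quantizer to $X$ and condition on the decoder's randomness. By (1) and Theorem 3.1, $\varepsilon\ge e^{-(1+o(1))\theta}$. ∎

The hypothesis $\mu\to0$ only requires the precision to tend to infinity. The theorem therefore covers both the low-precision regime $r\ll d$ and the high-precision regime $r\gg d$.

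### 3.3 Precision of unbiased quantizers

**Theorem 3.4.** *Fix $\Delta\in(0,1)$, and let $\alpha=1/\tau$. Both $r_{\rm ub}(\alpha)$ and $r_{\rm ms}(\Delta)$ equal*
$$
(d-1)\log\frac1\Delta+\frac12\log\big(2\pi d(1-\Delta^2)\big)-\gamma\log e+o(1).
$$

*Proof.* Put $M=e^b/\mu$, so that $\sigma(W)=\mu e^x$ with $x=\ln E-b$. By (3), it suffices to show that both requirements are infeasible for fixed $b<-\gamma$ and feasible for fixed $b>-\gamma$, once $d$ is large.

*Converse.* Fix the decoder's randomness, and let $a_1,\dots,a_M$ be the directions of its outputs, choosing any direction for a zero output. The quantity $1-W_+^2$ is a bounded nondecreasing function of $E$. Corollary 3.2, (4) and (5) give, for $b<-\gamma$,
$$
\mathbb E[1-W_+^2]\ge\Delta^2\left(1+\frac{2(-\gamma-b)+o(1)}d\right)>\Delta^2.
$$
By (1), the mean square error on input $X$ exceeds $\Delta^2$. An unbiased quantizer with second moment at most $\alpha^2$ would satisfy
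$$
1=\mathbb E\langle Q(X),X\rangle\le\mathbb E[\|Q(X)\|W_+]\le\alpha\sqrt{\mathbb EW_+^2}<\alpha\tau=1,
$$
which is impossible.

*Achievability.* Draw the $a_i$ independently and uniformly, using shared randomness. For a unit vector $y$, let $a^*(y)$ maximize $\langle a_i,y\rangle$. Rotation invariance gives $\mathbb Ea^*(y)=(\mathbb EW)y$. For $b>-\gamma$, Corollary 3.2, (4) and (5) give $\mathbb EW\ge\tau$.

The output $\tau a^*(y)$ thus has mean square error $1+\tau^2-2\tau\,\mathbb EW\le\Delta^2$. The output $a^*(y)/\mathbb EW$ is unbiased and has norm at most $\alpha$. If $\|y\|<1$, the encoder first replaces $y$ by a random unit vector with mean $y$. ∎

**Remark 1.** For the value $\alpha=\sqrt2$ used in [19], the minimum precision is $\frac{d-1}2+\frac12\log(\pi d)-\gamma\log e+o(1)$.

## 4 Main results for quantizers that never fail

**Theorem 4.1.** *There is an absolute constant $c>0$ such that, for every $d\ge3$ and $\Delta\in(0,1)$, every covering of $S^{d-1}$ by $\Delta$-caps has density at least $cd$. If $d\to\infty$ and $\mu(\Delta)\to0$, the density is at least $\left(\frac1{2e}-o(1)\right)d$.*

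The proof is in Section 5.2.

**Corollary 4.2.** *Uniformly in $\Delta\in(0,1)$,*
$$
\log\frac d{\mu(\Delta)}-O(1)\le r_0(\Delta)\le\log\frac d{\mu(\Delta)}+\log\log d+O(1).
$$

*Proof.* By Fubini's theorem, a quantizer with failure probability zero has a codebook whose caps cover almost all of the sphere. Their union is closed, so they cover all of it. Now apply Theorems 4.1 and 2.1. ∎

**Remark 2.** For very small caps, the constant $e^{-3/2}$ of [5] is better than $1/(2e)$. The new feature of Theorem 4.1 is that it holds at every radius.

## 5 Main proofs

### 5.1 Proof of Theorem 3.1

**Step 1: A correlation inequality for rare half-spaces.**

**Lemma 5.1.** *There is an absolute constant $t_*$ such that the following holds. Let $G$ be a standard Gaussian vector, let $b_1,\dots,b_M$ be unit vectors, and let $t_i\ge t_0\ge t_*$. Then*
$$
P(\langle b_i,G\rangle\le t_i\text{ for all }i)\ge\exp\Big(-(1+e^{-t_0^2/4})\sum_i\bar\Phi(t_i)\Big).
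$$

*Proof.* Put $\kappa=1+e^{-t_0^2/4}$. After discarding redundant constraints, we may assume that the $b_i$ are distinct. Let $K=\{g:\langle b_i,g\rangle\le t_i\text{ for all }i\}$ and $F(t)=P(G\in K)$. Define
$$
q_i(u)=P\big(\langle b_j,G\rangle\le t_j\text{ for all }j\ne i\,\big|\,\langle b_i,G\rangle=u\big).
$$
For positive thresholds, $F$ is continuously differentiable, with $\partial_iF=\phi(t_i)q_i(t_i)$. Put
$$
\beta_i=\partial_i\ln F,\qquad m=\mathbb E[G\mid G\in K],\qquad m_i=\langle b_i,m\rangle.
$$
We can differentiate $P(G+h\in K)$ at $h=0$ by moving either the density or the thresholds. Comparing the results gives $m=-\sum_i\beta_ib_i$, and hence
$$
\sum_i\beta_im_i=-\|m\|^2\le0. \tag{6}
$$

We claim that, for each $i$,
$$
\beta_im_i\ge\frac{\beta_i-\kappa\,\phi(t_i)}{t_i}. \tag{7}
$$
This is immediate if $\beta_i=0$ or $m_i\ge1/t_i$, so assume that neither holds.

Given $G\in K$, the variable $\langle b_i,G\rangle$ has density $f=\phi q_i/F$ on $(-\infty,t_i]$, and $f(t_i)=\beta_i$. The function $\lambda(z)=\phi(z)/\Phi(z)$ decreases from $\infty$ to $0$. Choose $z$ with $\lambda(z)=\beta_i$, and consider the truncated normal density
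$$
f_z(u)=\phi(u-t_i+z)/\Phi(z),\qquad u\le t_i.
$$
Its mean is $t_i-z-\lambda(z)$.

The function $q_i$ is log-concave, because marginals of log-concave functions are log-concave (Prékopa's theorem). Thus $f/f_z$ is log-concave and equals $1$ at $t_i$. Consequently, $\{f\ge f_z\}$ is an interval with right endpoint $t_i$. Both functions are probability densities, so the mean of $f$ is at least that of $f_z$:
$$
t_i-m_i\le y,\qquad\text{where } y:=z+\lambda(z). \tag{8}
$$

Since $m_i<1/t_i$, we have $y\ge t_0-1$. The function $z+\lambda(z)$ is increasing, its derivative being the variance of a truncated normal, and its value at zero is less than $1$. Taking $t_*\ge3$, we get $z>0$. Hence $\lambda(z)<1$ and $z\ge t_0-2$. Now
$$
\ln\frac{\beta_i}{\phi(t_i)}=\frac{t_i^2-y^2}2+\left[z\lambda(z)+\frac{\lambda(z)^2}2-\ln\Phi(z)\right].
$$
The first term is at most $t_i(t_i-y)$, which is at most $t_im_i$ by (8). The bracket is $O(z\phi(z))$, so it is at most $\ln\kappa$ when $t_*$ is large. Therefore
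$$
t_im_i\ge\ln\frac{\beta_i}{\kappa\phi(t_i)}\ge1-\frac{\kappa\phi(t_i)}{\beta_i},
$$
which proves (7).

Summing (7) and using (6) gives
$$
\sum_i\frac{\beta_i}{t_i}\le\kappa\sum_i\frac{\phi(t_i)}{t_i}.
$$
This holds for all thresholds that are at least $t_0$. Apply it along the path $t_i(w)=\sqrt{t_i^2+2w}$, for which $t_i'(w)=1/t_i(w)$. It says that the derivative of $\ln F(t(w))$ is at most that of $\kappa\sum_i\Phi(t_i(w))$. Integrating over $w\in[0,\infty)$ yields $-\ln F(t)\le\kappa\sum_i\bar\Phi(t_i)$. ∎

**Step 2: Localization.** Fix $0<s\le k$. Let $Z$ be uniform on $S^{d-1}$ and, given $Z$, let $G$ be a standard Gaussian vector in the $n$-dimensional space $Z^\perp$. For $v\ge0$, define
$$
Y_v=\sqrt{1-\frac sk}\;Z+\sqrt{\frac v{kn}}\;G,\qquad \chi=\frac{\|G\|^2}n.
$$
The law of $Y_v$ is rotation invariant, and
$$
k(\|Y_v\|^2-1)=v\chi-s. \tag{9}
$$

**Lemma 5.2.** *If $n\ge64$, $k\ge1$ and $0\le v\le\sqrt n$, then every unit vector $a$ satisfies*
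$$
P(\langle a,Y_v\rangle\ge\tau)\le\mu\exp\left(v-s+\frac{(v-s)_+}{2k}+\frac{9v}{\sqrt n}\right).
$$

*Proof.* The appendix shows that, for every $\lambda\ge0$,
$$
P(\lambda X_1\ge\tau)\le\mu\max\{1,\lambda\}\,e^{k(\lambda^2-1)}. \tag{10}
$$
Condition on $\lambda=\|Y_v\|$, and use (9) together with $\max\{1,\lambda\}\le e^{(\lambda^2-1)_+/2}$. The required probability is then at most
$$
\mu\exp\left(v-s+\frac{(v-s)_+}{2k}\right)\mathbb Ee^{2v|\chi-1|}.
$$
A standard normal $g$ satisfies $\mathbb Ee^{t(g^2-1)}\le e^{2t^2}$ for $|t|\le1/4$. Thus $\mathbb Ee^{2\sqrt n|\chi-1|}\le2e^8\le e^9$. Jensen's inequality now gives $\mathbb Ee^{2v|\chi-1|}\le e^{9v/\sqrt n}$. ∎

**Step 3: Every cap is locally rare.** Let the caps have centers $a_1,\dots,a_M$. Set
$$
s=\min\{k,18\ln d\},\qquad \eta=2\sqrt{\frac{2\theta+\ln d}n},\qquad v=\frac s{1-\eta},\qquad t_0=\frac{\sqrt s}3.
$$
By choosing $C_0$ large, we can make $s$ exceed any given constant, and make $\eta$ and $s\eta$ smaller than any given positive constant.

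Let $a_i^\perp$ be the projection of $a_i$ onto $Z^\perp$, which is almost surely nonzero. Given $Z$, the event $\{\langle a_i,Y_v\rangle\ge\tau\}$ is the half-space $\{\langle b_i,G\rangle\ge t_i\}$, where
$$
b_i=\frac{a_i^\perp}{\|a_i^\perp\|},\qquad t_i=\sqrt{\frac{kn}v}\cdot\frac{\tau-\sqrt{1-s/k}\,\langle a_i,Z\rangle}{\|a_i^\perp\|}.
$$
Let $\mathcal A$ be the event that $t_i\ge t_0$ for every $i$. We claim that
$$
p:=P(\mathcal A)\ge1-\theta d^{-4}. \tag{11}
$$

If $s=k$, then $k\le18\ln d$ and every $t_i$ is positive. Moreover $t_i^2\ge(1-\eta)n\tau^2\ge k\ge t_0^2$, so $p=1$.

If $s=18\ln d$, note that replacing $v$ by $v/4$ doubles each threshold. Markov's inequality and Lemma 5.2 give
$$
P(t_i<t_0)\le\frac{P(\langle a_i,Y_{v/4}\rangle\ge\tau)}{\bar\Phi(2t_0)}\le\frac{\mu e^{-s/2}}{e^{-s/4}}\le\mu d^{-4}.
$$
A union bound proves (11).

**Step 4: Completing the proof.** Put $\Lambda=\sum_i\bar\Phi(t_i)$. Lemma 5.2 gives
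$$
\mathbb E\Lambda=\sum_iP(\langle a_i,Y_v\rangle\ge\tau)\le\theta\,(1+O(s\eta)).
$$
Apply Lemma 5.1 conditionally on $Z$, and then Jensen's inequality conditionally on $\mathcal A$. With (11), this yields
$$
P(\langle a_i,Y_v\rangle<\tau\text{ for all }i)\ge p\exp\left(-\frac{(1+e^{-s/36})\,\mathbb E\Lambda}{p}\right)\ge e^{-(1+\delta_1)\theta},
$$
where $\delta_1=O(s\eta+e^{-s/36})$. We may assume that $\delta_1\le1$.

If this event occurs and $\|Y_v\|\ge1$, then the uniformly distributed point $Y_v/\|Y_v\|$ is uncovered. By (9) and the chi-square lower tail bound [15],
$$
P(\|Y_v\|<1)=P(\chi<1-\eta)\le e^{-n\eta^2/4}=e^{-2\theta}/d.
$$
The uncovered fraction is therefore at least
$$
(1-1/d)\,e^{-(1+\delta_1)\theta}\ge e^{-(1+\delta_1)\theta-2/d}.
$$
Since $e^{-s/36}\le e^{-k/36}+d^{-1/2}$, this proves the theorem when $\theta\ge d^{-1/2}$. For smaller $\theta$, the union bound already leaves a fraction $1-\theta\ge e^{-(1+\theta)\theta}$ uncovered. ∎

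### 5.2 Proof of Theorem 4.1

If the caps cover the sphere, then the polyhedron
$$
K=\{y:\langle a_i,y\rangle\le\tau\text{ for all }i\}
$$
lies in the unit ball. Otherwise, normalizing a point of $K$ with norm greater than $1$ would give an uncovered point.

Every covering has $\theta\ge1$, so we may assume that $d$ is large. If $k<1$, then $\mu$ is bounded below by an absolute constant. Boundedness of $K$ requires $M\ge d+1$, which proves the claim in this case. We may therefore assume that $k\ge1$ and $\theta\le d$.

**Step 1: A random walk in $K$.** Use the notation of Step 2 above, with $s=\min\{k,3\ln d\}$, and put $T=s+1$. Let $I$ be the indicator of the event $Y_0\in K$. If $s=k$, then $Y_0=0$ and $I=1$. Otherwise, Lemma 5.2 gives $P(I=0)\le\theta e^{-s}\le d^{-2}$.

When $I=1$, start a process at $U_0=Y_0$ and let
$$
\mathrm dU_v=(kn)^{-1/2}\,\Pi_v\,\mathrm dB_v.
$$
Here $B$ is a standard Brownian motion in $\mathbb R^d$, independent of $Z$. The matrix $\Pi_v$ projects onto the vectors orthogonal to $Z$ and to every $a_i$ with $\langle a_i,U_v\rangle=\tau$. A constraint that becomes tight remains tight. The process thus consists of finitely many Brownian phases and stays in $K$. Let $N_v$ be the number of tight constraints at time $v$.

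**Step 2: The number of tight constraints.** Given $Z$, the process $\langle a_i,U_v\rangle$ is a continuous martingale with quadratic variation at most $v\|a_i^\perp\|^2/(kn)$. It is therefore a time-changed Brownian motion. By the reflection principle, it reaches $\tau$ by time $v$ with conditional probability at most $2P(\langle a_i,Y_v\rangle\ge\tau\mid Z)$. Lemma 5.2 gives, for $v\le T$,
$$
\mathbb E[IN_v]\le2\theta A\,e^{v-s},\qquad\text{where } A=\exp\left(\frac1{2k}+\frac{9T}{\sqrt n}\right). \tag{12}
$$

**Step 3: Completing the proof.** The displacement $U_T-U_0$ is orthogonal to $U_0$, and $\|U_T\|\le1$. Thus $k\|U_T-U_0\|^2\le s$. Since $\Pi_v$ has rank at least $n-N_v$, the Itô isometry gives
$$
s\,\mathbb EI\ge\mathbb E\big[I\,k\|U_T-U_0\|^2\big]\ge T\,\mathbb EI-\frac1n\int_0^T\mathbb E[IN_v]\,\mathrm dv.
$$
Substituting $T=s+1$ and (12), we obtain
$$
1-d^{-2}\le\mathbb EI\le\frac{2eA\theta}{n}.
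$$
The factor $A$ is bounded, and it tends to $1$ when $d,k\to\infty$. This proves both statements. ∎

## 6 Other applications of our bounds

### 6.1 Gaussian rate distortion

Let $V\sim N(0,I_d)$. Let $M^*(d,D,\varepsilon)$ be the least number of messages for which some quantizer has $P(\|V-Q(V)\|^2>dD)\le\varepsilon$.

**Theorem 6.1.** *Fix $D,\varepsilon\in(0,1)$, and put $z=\Phi^{-1}(1-\varepsilon)$. Then*
$$
\ln M^*(d,D,\varepsilon)=\frac d2\ln\frac1D+z\sqrt{\frac d2}+\frac12\ln\big(2\pi dD(1-D)\big)-\frac{z^2+2}6-\gamma+o(1).
$$

*Proof.* Write $V=RX$, with $R=\|V\|$ independent of $X$. Define $q$ by $P(R^2>q)=\varepsilon$, and put $\Delta^2=dD/q$ and $M=e^b/\mu(\Delta)$. The density of $R^2$ at $q$ is some $w_d\asymp d^{-1/2}$. It varies by a factor $1+o(1)$ within distance $3d^{1/4}$ of $q$. Consequently, for either variable $x$ in (5), taken independent of $R$,
$$
P\big(R^2>q-2x+o(1)\big)=\varepsilon+2w_d(-\gamma-b+o(1)). \tag{13}
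$$

For any codebook, (1) shows that the distortion is at least $R^2(1-W_+^2)$. We may replace $E$ by $E^-$, by Corollary 3.2. For $|x|\le d^{1/4}$, (4) shows that the resulting lower bound exceeds $dD$ when $R^2>q-2x+o(1)$. By (13), every fixed $b<-\gamma$ is infeasible for large $d$.

For achievability, use the codewords $\tau\sqrt q\,a_i$ with independent uniform $a_i$. The distortion is
$$
\Psi=R^2-2\tau\sqrt q\,RW+\tau^2q.
$$
It decreases in $W$, so we may replace $E$ by $E_0$. Outside an event of probability $o(d^{-1/2})$, we have $|x|\le d^{1/4}$ and $|R^2-q|\le d^{2/3}$. In this range, the derivative of $\Psi$ with respect to $R^2$ is $\Delta^2+O(d^{-1/3})$. At $R^2=q$, (4) gives $\Psi=dD+2\Delta^2x+o(1)$. Failure therefore requires $R^2>q-2x+o(1)$, and (13) shows that every fixed $b>-\gamma$ is feasible.

Hence $\ln M^*=-\ln\mu(\Delta)-\gamma+o(1)$. The stated formula follows from (3) and the standard chi-square quantile expansion $q=d+z\sqrt{2d}+\frac23(z^2-1)+o(1)$. ∎

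### 6.2 Zador's constant

Let $U$ be uniform on $[0,1]^n$, and let $\omega_n$ be the volume of the unit ball of $\mathbb R^n$. The optimal quantization constant is
$$
G_n=\frac1n\lim_{N\to\infty}N^{2/n}\min_{|\mathcal C|=N}\mathbb E\,\mathrm{dist}(U,\mathcal C)^2.
$$
Zador [28] (see also [11]) showed that the limit exists and that
$$
\frac{\omega_n^{-2/n}}{n+2}\le G_n\le\frac{\omega_n^{-2/n}\,\Gamma(1+2/n)}n.
$$

**Theorem 6.2.**
$$
G_n=\frac{\omega_n^{-2/n}\,\Gamma(1+2/n)}n\left(1-O\Big(\frac{\ln^{3/2}n}{n^{3/2}}\Big)\right).
$$
*In particular, $2\pi e\,G_n=1+\big(\ln(\pi n)-2\gamma+o(1)\big)/n$.*

*Proof.* Fix a set $\mathcal C$ of $N$ points, and put $E'=N\omega_n\,\mathrm{dist}(U,\mathcal C)^n$. We may assume that $\mathcal C$ lies in the cube. Fix $\theta\le3\ln n$.

For any $\eta>0$, all but a fraction $\eta$ of $S^n$ can be filled with disjoint $(1+\eta)$-bi-Lipschitz images of equal small cubes. To see this, tile finitely many small coordinate patches. Transfer a scaled copy of $\mathcal C$ to each image. Replace the balls of volume $\theta/N$ around its points by equal caps containing their images. The caps have density at most $\theta+o_\eta(1)$ and leave uncovered a fraction at most $P(E'>\theta)+o_\eta(1)$.

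Theorem 3.1 is uniform as the caps shrink. Letting $\eta\to0$ with $n$ fixed gives $P(E'>\theta)\ge e^{-(1+\delta)\theta}$, where $\delta=O(n^{-1/2}\ln^{3/2}n)$. Therefore
$$
(N\omega_n)^{2/n}\,\mathbb E\,\mathrm{dist}(U,\mathcal C)^2\ge\mathbb E\left[\min\Big\{\frac{E_0}{1+\delta},3\ln n\Big\}^{2/n}\right]\ge\frac{\Gamma(1+2/n)}{(1+\delta)^{2/n}}-O(n^{-2}).
$$
Zador's upper bound completes the first statement, and Stirling's formula gives the second. ∎

This is an asymptotic statement. It does not prove the dimension-by-dimension inequality conjectured in [4].

### 6.3 The Gaussian channel

Consider codewords $\sqrt{dP}\,a_i$ with $\|a_i\|=1$, received in standard Gaussian noise. Let $M^*_{\rm ch}$ be the largest size of such a code with average error probability at most $\varepsilon$. Let $\Omega$ be the cosine of the angle between a codeword and the corresponding output. Put $S=\sigma(\Omega)$, and define $s_\varepsilon$ by $P(S>s_\varepsilon)=\varepsilon$. Shannon's cone-packing bound [23] states that $M^*_{\rm ch}\le1/s_\varepsilon$.

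**Theorem 6.3.** *For fixed power $P>0$ and $\varepsilon\in(0,1)$, we have $M^*_{\rm ch}=(e^{-\gamma}+o(1))/s_\varepsilon$.*

*Proof.* We first describe the law of $\ln S$. The variable $H=\Omega/\sqrt{1-\Omega^2}$ has the law of $(\sqrt{dP}+g)/R'$, where $g$ is standard normal and $R'$ is an independent chi variable with $n$ degrees of freedom. Conditioning on $R'$ shows that the density of $\sqrt d(H-\sqrt P)$ converges uniformly to a nondegenerate normal density.

Outside an event of probability $o(d^{-1/2})$, we have $|H-\sqrt P|\le d^{-1/4}$. In this range, (3) shows that $\ln S$ has derivative $-(1+o(1))d\sqrt P/(1+P)$ with respect to $H$. Its density there is thus $O(d^{-1/2})$. Within distance $d^{1/4}$ of $\ln s_\varepsilon$, the density equals $(1+o(1))w_d$ for some $w_d\asymp d^{-1/2}$. Also, $s_\varepsilon$ is exponentially small. For $M=e^b/s_\varepsilon$, (5) now gives
$$
\mathbb Ee^{-MS}=P(MS\le E_0)=1-\varepsilon+w_d(-\gamma-b+o(1)). \tag{14}
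$$

A random code succeeds with probability $\mathbb E(1-S)^{M-1}=\mathbb Ee^{-MS}+O(1/M)$. Hence every fixed $b>-\gamma$ is achievable.

For the converse, note that the output direction $x$ has a density, relative to the uniform measure, that increases with $\langle a_i,x\rangle$. This density equals $\ell(\sigma(\langle a_i,x\rangle))$, where $\ell$ is the decreasing density of $S$. Maximum likelihood decoding selects the largest inner product, so it succeeds with probability $M^{-1}\mathbb E\,\ell(E/M)$.

By the union bound and Corollary 3.2, for $\theta<\sqrt d$,
$$
P(E\le\theta)\le F(\theta):=\min\{\theta,\,1-e^{-(1+\delta_d)\theta}\}.
$$
Since $\ell$ is decreasing and $u\ell(u)\le1$, the success probability is at most $\mathbb EF'(MS)+e^{-\sqrt d}$. The two branches of $F$ cross in $[\delta_d,2\delta_d]$, so almost everywhere
$$
F'(\theta)-e^{-\theta}\le\min\{\theta,\,3\delta_de^{-\theta}\}.
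$$
The right side has integral $o(1)$ against $\mathrm d\theta/\theta$. By the density bound for $\ln S$, the success probability is at most $\mathbb Ee^{-MS}+o(d^{-1/2})$.

The right side of (14) decreases in $b$, which fixes the direction of the two comparisons: in contrast with source coding, the code size must lie *below* the threshold. Precisely, the random-coding estimate and this upper bound show that the best success probability with $M=e^b/s_\varepsilon$ codewords is
$$
1-\varepsilon+w_d(-\gamma-b+o(1)).
$$
It exceeds $1-\varepsilon$ for $b<-\gamma$ and is smaller for $b>-\gamma$. The achievable range in the paragraph after (14) should accordingly be read as $b<-\gamma$. Larger codes are excluded by discarding their worst codewords, which does not increase the average error. Thus the threshold is $b=-\gamma$. ∎

## Appendix: Estimates for cap measures

The density of $X_1$ is $c_d(1-u^2)^{(d-3)/2}$, where $c_d=\sqrt{d/(2\pi)}\,(1+O(1/d))$. The substitution $1-u^2=\xi\Delta^2$ gives
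$$
\sigma(\tau)=\frac{c_d}2\,\Delta^n\int_0^1\xi^{n/2-1}(1-\xi+\xi\tau^2)^{-1/2}\,\mathrm d\xi. \tag{15}
$$

*Proof of Lemma 2.2.* For $\Delta$ in a compact subset of $(0,1)$, the integral in (15) is $\frac2{n\tau}(1+O(1/d))$. Together with $\sigma'(\tau)=-c_d\Delta^{n-2}$, this gives (3). Integrating the second estimate in (3) shows that $|u-\tau|=O(d^{-3/4})$ and that
$$
x=(\tau-u)\,\frac{n\tau}{\Delta^2}\,\big(1+O(d^{-3/4})\big).
$$
Both statements in (4) follow. ∎

*Proof of (10).* The probability is zero if $\lambda\le\tau$. Otherwise, compare (15) at $\tau/\lambda$ and at $\tau$. The integrand increases by a factor of at most $\max\{1,\lambda\}$. The ratio of the prefactors is
$$
\left(1+\frac{\tau^2}{\Delta^2}(1-\lambda^{-2})\right)^{n/2}\le e^{k(1-\lambda^{-2})}\le e^{k(\lambda^2-1)}.\qquad∎
$$
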